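\documentclass {tlp}

\usepackage {amsfonts, amssymb}

\newtheorem {theorem} {Theorem}
\newtheorem {proposition} {Proposition}
\newtheorem {corollary} {Corollary}

\newcommand {\liff} {\leftrightarrow}
\newcommand {\Th} {\mathrm{Th}_\Sigma}
\newcommand {\inp} {\mathrm{in}}
\newcommand {\out} {\mathrm{out}}

\title [Query Equivalence for Monadic Programs]
{Undecidability of Query Equivalence for Monadic Programs under Clark's
Completion Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin {document}

\maketitle

\begin {abstract}
Under Clark's completion semantics it is decidable whether a monadic general
program implies or refutes a given query. It is natural to ask whether one can
also decide if two such programs imply and refute the same queries. We show that
one cannot. The problem is $\Pi^0_1$-complete in every finite monadic language
with at least one unary functional symbol and one unary predicate symbol, even
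for programs that differ in a single clause. Several neighbouring problems turn
out to be decidable in all finite monadic languages: whether a program implies
or refutes every query, whether its completion is a complete theory, and whether
two programs have the same first-order consequences when some predicate symbols
are hidden.
\end {abstract}

\begin {keywords}
monadic programs, Clark's completion, program equivalence, conservative
extensions, undecidability
\end {keywords}

\section {Introduction}

The least Herbrand model of a {\em definite} monadic program is regular, see
\cite {matos} and \cite {matsushita}. Comparing two such models is therefore a
question about finite automata. For {\em general} monadic programs, \cite
{haykazyan} gives an interpreter that always terminates: for a program $P$ and a
query $Q$ it decides whether $comp(P) \models Q$ and whether $comp(P) \models
\lnot Q$. His theorem also decides whether two completions are logically
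equivalent. But logical equivalence is more than a user of the interpreter can
observe. We ask whether it is decidable that the interpreter gives the same
answers for two programs on all queries. Many notions of equivalence of logic
programs are compared in \cite {maher}, but this question does not seem to have
been raised for monadic programs.

Our main result is that the answer is negative as soon as the language has one
unary functional symbol and one unary predicate symbol. In all other finite
monadic languages the problem is trivially decidable. The closest earlier result
is in description logic: \cite {botoeva} show that it is undecidable whether two
$\mathcal {ALC}$ knowledge bases imply the same conjunctive queries. Like them
we reduce from a tiling problem and exploit the absence of disjunction in
queries. Their setting provides binary relations in which an element may have
many successors, and an unlimited supply of unary predicates. Here we have one
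injective function and one predicate, and the separating queries have just two
atoms. Writing a computation row by row into a single unary predicate is an old
device, see \cite {downey} and \cite {horbach}. There the rows are linked by
addition. We have no addition, and the link is supplied by the query.

We then show that several similar questions are decidable. One can decide
whether two monadic sentences have the same first-order consequences, modulo
Clark's equational theory, in a given set of predicate symbols. This extends the
decidability of satisfiability proved in \cite {haykazyan}. Problems of this
kind are known to be decidable for expressive description logics \cite {lutz}
and for the guarded two-variable fragment, and to be undecidable for the guarded
and for the two-variable fragment \cite {jung}. Those results restrict the
formulas, whereas we restrict the language and the structures and allow all of
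first-order logic with equality. Our proof replaces Rabin's theorem by the
decidability of weak cost monadic logic \cite {vandenboom}. We deduce that it is
decidable whether $comp(P)$ is a complete theory and whether it implies or
refutes every query. Equivalence to a program with the latter property is
decidable as well.

Section 2 fixes the notation and states the results that we use. In Section 3 we
describe the models of a family of programs with one predicate symbol, and in
Section 4 we use them to prove undecidability. Sections 5 and 6 contain the
decision procedures. We close with some remarks on what is left open.

\section {Preliminaries}

A {\em monadic language} $\cal L$ consists of constant symbols, unary functional
symbols $f_1, ..., f_n$ and unary predicate symbols. All our languages are
finite and monadic. Constants are not counted as functional symbols. A {\em
program} is a finite set of clauses $p(t) \gets B$, where $B$ is a possibly
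empty conjunction of literals. A {\em query} is the existential closure of a
nonempty conjunction of literals. Programs and queries do not use equality.
Other formulas may use it, and it is always interpreted as identity.

If $p(t_1) \gets B_1, ..., p(t_k) \gets B_k$ are the clauses of $P$ with $p$ in
the head, then the {\em definition} of $p$ is
$$\forall z (p(z) \liff \bigvee_{i = 1, ..., k} \exists \bar y_i (z = t_i \land
B_i)),$$
where $\bar y_i$ are the variables of the $i$-th clause and $z$ is new. The {\em
completion} $comp(P)$ of \cite {clark} consists of the definitions of all
predicate symbols of $\cal L$ together with Clark's equational theory $CET$. In
a monadic language $CET$ says that
\begin {itemize}
\item the functions are injective and have pairwise disjoint ranges;
\item the constants are distinct {\em roots}, that is, elements outside these
ranges;
\item $t(x) \neq x$ for every term $t(x)$ that properly contains $x$.
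\end {itemize}

Throughout, a {\em structure} is a model of $CET$, and implication and
consistency are understood relative to $CET$. So $comp(P)$ can be treated as a
single sentence. We say that $P$ {\em implies} $Q$ if $comp(P) \models Q$ and
{\em refutes} $Q$ if $comp(P) \models \lnot Q$. Two programs in the same
language are {\em query equivalent} if they imply the same queries and refute
the same queries.

\begin {theorem} [see \cite {haykazyan}]
\label {hay}
Given a finite monadic language and a sentence in it, one can decide whether the
sentence is consistent.
\end {theorem}

We may regard a structure as relational, replacing functions by their graphs and
constants by singletons. Join each element $a$ to $f_1(a), ..., f_n(a)$. Since
an element has at most one immediate predecessor, a cycle would have to be
directed, which $CET$ forbids. So this graph is a forest of degree at most $n +
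1$. {\em Components}, {\em distances} and {\em balls} refer to it. A ball of
radius $r$ has at most $(n + 2)^r$ elements. We need two locality theorems. A
formula $\varphi(\bar x, y)$ is {\em $r$-local} if all its quantifiers are
restricted to the ball of radius $r$ around $y$.

\begin {theorem} [see \cite {schwentick} and \cite {hanf}]
\label {local}
\begin {enumerate}
\item Every sentence is equivalent to a sentence $\exists \bar x \forall y \,
\varphi(\bar x, y)$, where $\varphi$ is $r$-local for some $r$.
\item Two structures are elementarily equivalent if, for every $r$, each
isomorphism type of a ball of radius $r$ with a distinguished centre occurs the
same finite number of times in both or infinitely often in both.
\end {enumerate}
\end {theorem}

The sentence in the first part can be computed, if only by searching for it with
the help of Theorem \ref {hay}.

By a {\em tree formula} we mean a monadic second order formula about the finite
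words (or {\em nodes}) over a finite alphabet, with the empty word $\Lambda$ and
the successor functions $u \mapsto ua$.

\begin {theorem} [see \cite {rabin} and \cite {rabin2}]
\label {rabin}
One can decide whether a tree formula $\theta(\bar X)$ is satisfied by some
tuple of sets. If it is, then one can compute a tuple of regular languages that
satisfies it.
\end {theorem}

A tree formula is {\em weak} if its set quantifiers range over finite sets only.
Free set variables still denote arbitrary sets. Since finiteness is definable,
weak formulas are a special case of tree formulas. A {\em weak cost formula}
$\theta(\bar X, m)$ may in addition contain positive occurrences of atoms $|Y|
\le m$, where $m$ is a single numerical parameter. Its {\em value} at $\bar X$
is the least $m$ for which it holds, or $\infty$ if there is none.

\begin {theorem} [see \cite {vandenboom}]
\label {cost}
Given weak cost formulas $\theta$ and $\theta'$, one can decide whether the
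value of $\theta'$ is bounded on every set of tuples on which the value of
$\theta$ is bounded.
\end {theorem}

This is proved for a two letter alphabet. Other alphabets reduce to that case by
writing the $i$-th letter as $1^i0$, which preserves sizes of sets. We only need
the case in which $\theta'$ is identically false. It says that one can decide
whether $\theta(\bar X, m)$ holds for some $\bar X$ and some $m$.

Finally, a {\em tile} is a quadruple of colours, called north, south, east and
west. A finite set $T$ of tiles {\em tiles} a subset of ${\mathbb Z}^2$ if one
can assign a tile of $T$ to each of its points so that adjacent tiles have the
same colour on their common side.

\begin {theorem} [see \cite {berger}]
\label {berger}
The problem whether a finite set of tiles tiles ${\mathbb Z}^2$ is
$\Pi^0_1$-complete.
\end {theorem}

\section {Models of Programs with One Predicate Symbol}

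In this section and the next, $\cal L$ contains a functional symbol $f$ and a
predicate symbol $p$. Our programs use only these two symbols, but queries may
use all of $\cal L$. A structure is {\em plain} if every predicate symbol other
than $p$ is interpreted as the empty set.

Words are over $\{0, 1\}$ and their positions are counted from $0$. The {\em
trace} of an element $a$ is the infinite word whose $i$-th letter is $1$ exactly
when $p(f^i(a))$ holds. For a nonempty finite word $u$, let $[u](x)$ be the
conjunction of the literals $p(f^i(x))$ for $u_i = 1$ and $\lnot p(f^i(x))$ for
$u_i = 0$. It says that the trace of $x$ begins with $u$.

Fix a set $W \subseteq \{0, 1\}^l$ with $0^l \not \in W$, a word $\hat w \in W$
that begins with $1$, and a finite set $I$ of nonempty words. An infinite word
is {\em admissible} if all its factors of length $l$ belong to $W$. It is {\em
marked} if it is admissible and begins with a word from $I$. Let $P$ consist of
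the clauses
$$\begin {array} {ll}
p(x) \gets [w](x), [u](y) & \mbox {for $w \in W$ beginning with $1$ and $u \in
I$}, \\
p(x) \gets [w](x) & \mbox {for $w \in \{0, 1\}^l \setminus W$ beginning with
$0$}.
\end {array}$$
Let $P'$ be $P$ together with the clause $p(x) \gets [\hat w](x)$.

\begin {proposition}
\label {models}
A structure is a model of $comp(P)$ if and only if it is plain, all its traces
are admissible and some trace is marked. It is a model of $comp(P')$ if and only
if it is plain, all its traces are admissible, and either some trace is marked
or every trace that begins with $1$ begins with $\hat w$.
\end {proposition}

\begin {proof}
The definitions of the other predicate symbols say that the structure is plain.
Let $a$ be an element and let $w$ be the first $l$ letters of its trace.
\begin {itemize}
\item If $w$ begins with $0$, then $p(a)$ is false. So the definition of $p$
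holds at $a$ exactly when no clause applies. For both programs this means that
$w \in W$.
\item If $w$ begins with $1$, then the definition holds at $a$ exactly when some
clause applies. For $P$ this means that $w \in W$ and some trace begins with a
word from $I$. For $P'$ there is the further possibility that $w = \hat w$.
\end {itemize}
Requiring this for every $a$ gives the stated conditions.
\end {proof}

We will build models on the {\em term structure}. Its elements are the ground
terms over $\cal L$ and one new symbol $e$, and its functions and constants are
interpreted in the usual way. It is partitioned into {\em chains} $\{t, f(t),
f^2(t), ...\}$, one for each term $t$ that does not begin with $f$. To {\em
label} a chain by an infinite word $\sigma$ is to interpret $p$ on it so that
$t$ has trace $\sigma$. The other predicate symbols are left empty. If all
chains are labelled by $\sigma$, we denote the result by ${\cal M}_\sigma$. Its
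traces are the suffixes of $\sigma$.

\begin {proposition}
\label {no}
Assume that a marked word exists. Then $P$ and $P'$ refute the same queries, and
every query implied by $P'$ is implied by $P$.
\end {proposition}

\begin {proof}
By Proposition \ref {models} every model of $comp(P)$ is a model of $comp(P')$.
It remains to show that a query true in a model $\cal M$ of $comp(P')$ is true
in some model of $comp(P)$. Let $\sigma$ be marked, and add to $\cal M$ a
disjoint copy of the component of $e$ in ${\cal M}_\sigma$. The result satisfies
$CET$, and by Proposition \ref {models} it satisfies $comp(P)$. Queries are
existential, so they are preserved in extensions.
\end {proof}

For a finite nonempty set $S \subseteq \mathbb N$, let $Q_S$ be the query
$\exists x \bigwedge_{i \in S} p(f^i(x))$. We say that $S$ {\em occurs} in
$\sigma$ if there is $j \ge 0$ such that $\sigma_{j + i} = 1$ for all $i \in S$.
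Thus ${\cal M}_\sigma \models Q_S$ if and only if $S$ occurs in $\sigma$.

\begin {proposition}
\label {yes}
Assume that $1^\omega$ is marked and that some admissible word has infinitely
many zeros. Then every query implied by $P$ is equivalent, in plain structures,
to a possibly empty conjunction of queries $Q_S$. Moreover $P$ implies $Q_S$ if
and only if $S$ occurs in every marked word.
\end {proposition}

\begin {proof}
Let $P$ imply $Q$. Then $Q$ is true in ${\cal M}_{1^\omega}$. So it has no
negative literal with $p$ and no positive literal with another predicate symbol.
Negative literals with other predicate symbols hold in plain structures and can
be dropped.

Suppose that $Q$ contains a literal $p(f^i(t))$, where $t$ is a constant or
begins with a functional symbol other than $f$. Suffixes of admissible words are
admissible, so there is an admissible word $\sigma$ with $\sigma_i = 0$. Label
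the chain of $e$ by $1^\omega$ and all other chains by $\sigma$. This is a model
of $comp(P)$. Under any assignment the value of $t$ is the first element of a
chain labelled by $\sigma$, so the literal is false. This contradicts the choice
of $Q$. Hence all remaining literals have the form $p(f^i(x))$ with $x$ a
variable, and grouping them by their variables proves the first claim.

Every model of $comp(P)$ has a marked trace, and ${\cal M}_\sigma$ is a model of
$comp(P)$ for every marked $\sigma$. This proves the second claim.
\end {proof}

\section {Undecidability of Query Equivalence}

Let $T$ be a finite set of tiles. We will choose $W$, $\hat w$ and $I$ so that
$P$ and $P'$ are query equivalent exactly when $T$ tiles the plane. The programs
check the horizontal constraints. The vertical constraints are enforced by the
falsity of a query, which also sets the length of the rows.

We first define a directed graph. Its vertices are $\alpha, \beta, \gamma$ and
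the {\em tile vertices} $(\tau, 0)$ and $(\tau, 1)$ for $\tau \in T$. Its edges
are
\begin {itemize}
\item $\alpha \to \beta$, $\beta \to \gamma$ and $\gamma \to \gamma$;
\item $\alpha \to (\tau, 0) \to \beta$, $\beta \to (\tau, 1)$ and $\gamma \to
(\tau, 1) \to \gamma$ for all $\tau \in T$;
\item $(\tau, i) \to (\tau', i)$ whenever the east colour of $\tau$ is the west
colour of $\tau'$.
\end {itemize}
Each vertex $v$ has an input colour $\inp(v)$ and an output colour $\out(v)$.
For a tile vertex these are the south and the north colour of the tile. For the
other vertices we take two new colours $*$ and $\#$ and put
$$\out(\alpha) = \inp(\beta) = *, \qquad
\inp(\alpha) = \out(\beta) = \inp(\gamma) = \out(\gamma) = \#.$$
By a {\em path} we mean an infinite walk $v_0 \to v_1 \to ...$ with $v_0 =
\alpha$. For $m \ge 1$, it is an {\em $m$-path} if $\out(v_i) = \inp(v_{i + m})$
for all $i$.

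\begin {proposition}
\label {paths}
The set $T$ tiles the plane if and only if there is an $m$-path for every $m \ge
1$.
\end {proposition}

\begin {proof}
By K\"onig's lemma, $T$ tiles the plane if and only if it tiles $\{1, ..., m -
1\} \times \mathbb N$ for every $m$. Given a tiling $(\tau_{i, j})$ of this
strip, put $v_0 = \alpha$, $v_m = \beta$, $v_{jm} = \gamma$ for $j \ge 2$, and
$v_{jm + i} = (\tau_{i, j}, \min(j, 1))$ for $0 < i < m$. This is an $m$-path.

Conversely, in an $m$-path we have $v_m = \beta$, because no other vertex has
input colour $*$. Edges into $\beta$ or into a vertex $(\tau, 0)$ come only from
$\alpha$ and from vertices $(\tau', 0)$, and no edge enters $\alpha$. Hence
$v_1, ..., v_{m - 1}$ are tile vertices. If $v_i$ is a tile vertex, then so is
$v_{i + m}$, since its input colour is neither $*$ nor $\#$. So for $0 < i < m$
we can place the tile of $v_{jm + i}$ at the point $(i, j)$. The edges of the
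graph give the horizontal constraints and the $m$-path condition gives the
vertical ones.
\end {proof}

Next we write paths in binary. Identify the colours, including $*$ and $\#$,
with $0, ..., d - 1$, and give the vertices distinct numbers $\nu(v) \in \{1,
..., g\}$. Put $h = d + g + 1$ and $K = 5h$. The {\em block} $b(v)$ of a vertex
$v$ is a word of length $K$, made of five {\em zones} of length $h$:
\begin {itemize}
\item zone 0 has $1$ exactly at the offsets $j < d$ with $j \neq \inp(v)$;
\item zones 1 and 3 consist of zeros;
\item zone 2 consists of $d + \nu(v)$ ones followed by zeros;
\item zone 4 has a single $1$, at the offset $\out(v)$.
\end {itemize}
Distinct vertices have distinct blocks. The {\em word of a path} is $b(v_0)
b(v_1) ...$. We also use the words
$$o = 1 0^{K - 1}, \qquad \eta = 1 0^{h - 1} o^\omega.$$
Let $l = 2K$. Let $W$ consist of the words $uu' \neq 0^{2K}$ with $|u| = |u'| =
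K$ such that
\begin {itemize}
\item if $u = b(v)$, then $u' = b(v')$ for some edge $v \to v'$;
\item if $u = 1^K$ or $u = o$, then $u' = u$.
\end {itemize}
Finally let $I = \{1^K, \ 1 0^{h - 1} o, \ b(\alpha)\}$ and $\hat w = oo$.
Neither $o$ nor $1^K$ is a block, so $\hat w \in W$.

\begin {proposition}
\label {marked}
The marked words are $1^\omega$, $\eta$ and the words of paths.
\end {proposition}

\begin {proof}
By induction on multiples of $K$, an admissible word that begins with a word
from $I$ is one of these. It remains to check that they are admissible. This is
clear for $1^\omega$.

The word $\eta$ does not contain $11$, so it contains neither $1^K$ nor a block.
It does not contain $0^{2K}$. An occurrence of $o$ in it begins at a $1$ other
than the first, and so is followed by $o$.

In the word of a path the positions congruent to $2h$ or $2h + 1$ modulo $K$
carry ones, and those congruent to $h$ carry zeros. So it contains none of
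$1^K$, $o$ and $0^{2K}$. Runs of more than $d$ ones appear only at the beginning
of zone 2. So the factor $0 1^{d + 1}$ begins only at positions congruent to $2h
- 1$. Every block has this factor at position $2h - 1$. Hence blocks occur only
at multiples of $K$, where they are followed as $W$ requires.
\end {proof}

For $m \ge 1$ put $S_m = \{0, \ h + (m - 1)K\}$.

\begin {proposition}
\label {distance}
A path is an $m$-path if and only if $S_m$ does not occur in its word.
\end {proposition}

\begin {proof}
Ones appear only in zones 0, 2 and 4. A shift by $h + (m - 1)K$ takes zones 0
and 2 to zones 1 and 3, which consist of zeros. It takes zone 4 of the $i$-th
block to zone 0 of the $(i + m)$-th block, preserving offsets. So $S_m$ occurs
if and only if, for some $i$, zone 0 of $b(v_{i + m})$ has $1$ at the offset
$\out(v_i)$. This means that $\out(v_i) \neq \inp(v_{i + m})$.
\end {proof}

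A query can of course inspect the blocks in many other ways. The purpose of
$\eta$ is to make all of these irrelevant.

\begin {proposition}
\label {reduction}
If $T$ tiles the plane, then $P$ and $P'$ are query equivalent. Otherwise some
query $Q_{S_m}$ is implied by $P$ but not by $P'$.
\end {proposition}

\begin {proof}
By Proposition \ref {marked} the assumptions of Propositions \ref {no} and \ref
{yes} hold.

Assume that $T$ does not tile the plane, and choose $m$ for which there is no
$m$-path. Then $S_m$ occurs in the word of every path. It also occurs in
$1^\omega$ and in $\eta$. So $P$ implies $Q_{S_m}$. On the other hand ${\cal
M}_{o^\omega}$ is a model of $comp(P')$ by Proposition \ref {models}, and $S_m$
does not occur in $o^\omega$.

Now assume that $T$ tiles the plane. By Propositions \ref {no} and \ref {yes} it
is enough to show that $P'$ implies every query $Q_S$ implied by $P$. Such a set
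$S$ occurs in $\eta$, whose ones are at the positions $0, h, h + K, h + 2K,
...$. So either all elements of $S$ are congruent modulo $K$, or two of them
differ by $h + (m - 1)K$ for some $m \ge 1$. In the second case $S$ does not
occur in the word of an $m$-path, although such a word exists and is marked.
Hence the first case holds, and $S$ occurs in $o^\omega$.

Let $\cal M$ be a model of $comp(P')$. If it has a marked trace, then it
satisfies $Q_S$. Otherwise every trace that begins with $1$ begins with $oo$
and, being admissible, equals $o^\omega$. There is such a trace because $0^l
\not \in W$. So again ${\cal M} \models Q_S$.
\end {proof}

We can now settle the problem for every finite monadic language.

\begin {theorem}
\label {main}
Let $\cal L$ be a finite monadic language. If $\cal L$ has a functional symbol
and a predicate symbol, then query equivalence of programs in $\cal L$ is
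$\Pi^0_1$-complete. Otherwise it is decidable.
\end {theorem}

\begin {proof}
By Theorem \ref {hay} one can decide whether a given query separates two
programs, so the problem is in $\Pi^0_1$. The programs $P$ and $P'$ are
computable from $T$, so hardness follows from Proposition \ref {reduction} and
Theorem \ref {berger}.

Without predicate symbols there are no queries. Without functional symbols a
query is equivalent to a conjunction of ground literals and one-variable
queries. Up to logical equivalence there are finitely many of these
conjunctions. We can list them and apply Theorem \ref {hay} to each.
\end {proof}

\begin {corollary}
In the language with one unary functional symbol $f$ and one unary predicate
symbol $p$, it is undecidable whether deleting a given clause from a program
yields a query equivalent program. This remains so for pairs of programs that
have consistent completions and refute the same queries, and also if one
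compares only the queries $\exists x (p(x) \land p(f^j(x)))$.
\end {corollary}

\section {Decidability for First-Order Consequences}

From now on the language is arbitrary and is part of the input. Let $\Sigma$ be
a set of predicate symbols. A {\em $\Sigma$-formula} is one whose predicate
symbols belong to $\Sigma$. It may use equality and all constant and functional
symbols. The {\em $\Sigma$-reduct} of a structure forgets the predicate symbols
outside $\Sigma$. For a sentence $F$, let $\Th(F)$ be the set of
$\Sigma$-sentences implied by $F$. Our goal is to decide whether $\Th(F)
\subseteq \Th(G)$.

Rabin's theorem decides whether the $\Sigma$-reduct of every countable model of
$G$ can be expanded to a model of $F$, but this is a stronger property. To adapt
an example from \cite {jung}, let $\Sigma = \{p\}$ and let $F$ say that $q$ is a
nonempty subset of $p$ in which every element has an immediate predecessor. The
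natural numbers, with the successor function and $p$ true everywhere, have no
such subset. But their proper elementary extensions do, so they satisfy
$\Th(F)$.

We begin with explicit axioms for $\Th(F)$. Write $F$ as $\exists x_1, ..., x_k
\forall y \, \varphi(\bar x, y)$ with $\varphi$ being $r$-local, and let $\bar
q$ be the predicate symbols outside $\Sigma$. In a structure, call a set $Y$
{\em good} for a tuple $\bar a$ if $\bar q$ can be reinterpreted so that
$\varphi(\bar a, y)$ holds for all $y \in Y$. This depends only on the
$\Sigma$-reduct.

The truth of $\varphi(\bar a, y)$ depends on $\bar q$ only at $\bar a$ and in
the ball of radius $r$ around $y$. So if $|Y| \le m$, it suffices to try
interpretations of $\bar q$ by sets of at most $k + m(n + 2)^r$ elements.
Quantification over sets of bounded size is first-order. Hence for each $m$ there
is a $\Sigma$-formula $good_m(\bar x)$ saying that every set of at most $m$
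elements is good for $\bar x$. Let $A_m$ be $\exists \bar x \, good_m(\bar x)$.

\begin {proposition}
\label {axioms}
A structure satisfies $\Th(F)$ if and only if it satisfies $A_m$ for all $m$.
\end {proposition}

\begin {proof}
Clearly $A_m \in \Th(F)$. Conversely, let $\cal M$ be the $\Sigma$-reduct of a
structure that satisfies all $A_m$. Since $good_{m + 1}$ implies $good_m$, by
compactness there are an elementary extension ${\cal M}'$ of $\cal M$ and a
tuple $\bar a$ in it for which every finite set is good. Regard the statements
$q(b)$, for $q$ in $\bar q$ and $b$ in ${\cal M}'$, as propositional variables.
Each condition $\varphi(\bar a, y)$ involves finitely many of them, and any
finitely many of these conditions can be met together. By propositional
compactness all can be met together. So ${\cal M}'$ expands to a model of $F$,
and therefore $\cal M$ satisfies $\Th(F)$.
\end {proof}

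Next we represent structures by sets of nodes. The representation is that of
\cite {haykazyan}, except that we let any element serve as the starting point of
its component. Let $\Delta = \{1, ..., n, \bar 1, ..., \bar n\}$. In a structure
write $x \to_i y$ for $y = f_i(x)$ and $x \to_{\bar \imath} y$ for $x = f_i(y)$.
The letters $i$ and $\bar \imath$ are {\em inverse} to each other. A set $D$ of
nodes over $\{0\} \cup \Delta$ is a {\em domain} if
\begin {itemize}
\item $\Lambda \in D \subseteq 0^* \Delta^*$, and $ua \in D$ with $a \in \Delta$
implies $u \in D$;
\item for $u \in D$ and $1 \le i \le n$, we have $ui \in D$ if and only if $u$
does not end with $\bar \imath$;
\item for $u \in D$, at most one of $u \bar 1, ..., u \bar n$ is in $D$, and
none is if $u$ ends with one of $1, ..., n$.
\end {itemize}
The nodes in $D \cap 0^*$ are its {\em base points}. We interpret the functional
symbols by $f_i(u) = ui$ when $ui \in D$, and $f_i(u \bar \imath) = u$. A {\em
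code} $\bar X$ consists of a domain $D$, a subset of $D$ for each predicate
symbol, and a singleton for each constant, these singletons containing distinct
roots of $D$. Being a code is expressed by a weak formula $code(\bar X)$. A
formula $G$ translates into a weak formula $G^*$ with the same meaning in the
coded structure: put $G$ in relational form, restrict the quantifiers to $D$,
replace $y = f_i(x)$ by $y = xi \lor x = y \bar \imath$, and replace the unary
relations by the corresponding sets.

\begin {proposition}
\label {codes}
Every code defines a model of $CET$ with one component for each base point.
Every countable structure is isomorphic to one defined by a code, and any given
element can be made to correspond to $\Lambda$.
\end {proposition}

\begin {proof}
The first two conditions make the functions total and give one component for
each base point. By the third, for each $u \in D$ there is at most one pair $(i,
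u')$ with $f_i(u') = u$. Applying a function moves along an edge of the tree of
nodes, and each edge can be used in one direction only. A nonempty closed walk
in a tree uses some edge in both directions, so the axioms $t(x) \neq x$ hold.

Conversely, list the components of a countable structure and choose an element
$a_j$ in the $j$-th one, with $a_0$ the given element. Each element of that
component is reached from $a_j$ by a unique walk without backtracking. Represent
it by $0^j w$, where $w \in \Delta^*$ lists the steps of the walk. The resulting
set is a domain, because the functions are total and an element has at most one
immediate predecessor.
\end {proof}

\begin {theorem}
\label {consequences}
Given a finite monadic language, a set $\Sigma$ of its predicate symbols and
sentences $F$ and $G$, one can decide whether $\Th(F) \subseteq \Th(G)$.
\end {theorem}

\begin {proof}
By Proposition \ref {axioms} and the L\"owenheim--Skolem theorem, the inclusion
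fails if and only if some countable model of $G$ falsifies some $A_m$. Let
$\theta(\bar X, m)$ be
$$code(\bar X) \land G^* \land \forall \bar x \in D \ \exists Y \subseteq D \
(|Y| \le m \land \lnot \exists \bar Z \subseteq D \ \forall y \in Y \
\varphi^*),$$
where in $\varphi^*$ the symbols $\bar q$ are translated by the sets $\bar Z$
instead of the sets of the code. We have seen that finite sets $\bar Z$ suffice
when $Y$ is finite. So all set quantifiers may be taken over finite sets. The
atom $|Y| \le m$ occurs positively, so $\theta$ is a weak cost formula. It says
that $\bar X$ codes a model of $G \land \lnot A_m$. By Proposition \ref {codes}
the inclusion fails if and only if $\theta(\bar X, m)$ holds for some $\bar X$
and $m$. This is decidable by Theorem \ref {cost}.
\end {proof}

Taking $F$ to be false gives back Theorem \ref {hay}. Taking $F$ and $G$ to be
completions gives the following.

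\begin {corollary}
Given programs $P_1$ and $P_2$ in a finite monadic language and a set $\Sigma$
of predicate symbols, one can decide whether $comp(P_1)$ and $comp(P_2)$ imply
the same $\Sigma$-sentences.
\end {corollary}

\section {Decidability of Completeness}

A sentence $F$ {\em settles} a sentence if it implies either that sentence or
its negation. In this section we decide whether $F$ settles all
$\Sigma$-sentences, and whether it settles all $\Sigma$-queries. We do so by
comparing $F$ with a description of one of its models. As in \cite {botoeva} and
\cite {jung}, it helps to work with a regular model.

Let $F$ be consistent. Take a model of $F$ and a tuple $\bar a$ in it satisfying
$\forall y \, \varphi(\bar a, y)$. Since $\varphi$ is local, any nonempty union
of components that contains $\bar a$ and the constants is again a model of $F$.
So $F$ has a model with finitely many components. By Theorem \ref {rabin} we can
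compute a code of a model $\cal N$ of $F$ that has finitely many base points and
consists of regular languages. Let $D$ be its domain.

Take a deterministic finite automaton whose state after reading a node
determines the sets of the code to which the node belongs. The {\em type} of a
base point is the base point itself. The type of any other node of $D$ consists
of its state and its last letter. There are finitely many types of nodes of $D$,
and we can list them. The type $s$ of $u$ determines which predicates hold at
$u$, which constant it is, if any, and whether it is a root. For $a \in \Delta$
it also determines whether $ua \in D$ and, if so, the type of $ua$. In this case
we say that $sa$ is defined and use $sa$ to denote that type.

Take a new predicate symbol $p_s$ for each type $s$, and say that an element has
type $s$ if it satisfies $p_s$. Let the sentence $H$ state the following.
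\begin {enumerate}
\item For each base point $s$, some element has type $s$.
\item If $x$ has type $s$ and $sa$ is defined, then there is $y$ of type $sa$
with $x \to_a y$.
\item An element of type $s$ satisfies the same predicates from $\Sigma$ as the
nodes of type $s$ in $\cal N$. If $s$ is the type of a constant, then the
element equals this constant.
\end {enumerate}
Let $H^+$ state in addition the following.
\begin {enumerate}
\item [4.] Every element has exactly one type, and for each base point $s$ only
one element has type $s$.
\item [5.] If $y$ has a type $s$ that is not a base point and has last letter
$a$, then there is $x$ with $x \to_a y$ whose type $s'$ satisfies $s'a = s$.
\item [6.] If the nodes of type $s$ are roots in $\cal N$, then every element of
type $s$ is a root.
\end {enumerate}
With its own types, $\cal N$ is a model of $H^+$.

\begin {proposition}
\label {complete}
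The set $\Th(H^+)$ consists of the $\Sigma$-sentences true in $\cal N$.
\end {proposition}

\begin {proof}
Let $\cal M$ be a model of $H^+$. We show that the $\Sigma$-reducts of $\cal M$
and $\cal N$ are elementarily equivalent. In condition 2 call $y$ a {\em child}
of $x$, and in condition 5 call $x$ the {\em parent} of $y$. Each relation
$\to_a$ is a partial injection, so $y$ is a child of $x$ exactly when $x$ is the
parent of $y$.

In any structure the neighbours of an element $x$ correspond bijectively to the
letters $a$ such that $x \to_a y$ for some $y$. These are $1, ..., n$ and,
unless $x$ is a root, exactly one barred letter. For a node of type $s$ in $\cal
N$ they are the letters $a$ for which $sa$ is defined and, unless $s$ is a base
point, one further letter, the inverse of its last letter. An element of type
$s$ in $\cal M$ has all these letters by conditions 2 and 5, and no others by
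condition 6. So its neighbours are exactly its children and its parent, if it
has one, and these are distinct.

It follows that a walk from parents to children never backtracks. Let $x$ in
$\cal M$ and $u \in D$ have the same type. Since $\cal M$ is a forest, sending
the descendant of $x$ along $w \in \Delta^*$ to $uw$ is a bijection from the
descendants of $x$ (including $x$) to $D \cap u\Delta^*$. It preserves types and
the relations $\to_a$ in both directions. If $u$ is a base point, then the
descendants of $x$ form a whole component. So by conditions 1, 3 and 4, the
$\Sigma$-reduct of $\cal M$ consists of a copy of that of $\cal N$, which
contains the constants, and of further components in which every element has a
parent. In particular, in both structures the type of an element determines
which constant it is, if any. Thus the above bijections are isomorphisms of the
relational $\Sigma$-reducts restricted to these sets.

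Let $y$ lie in one of the further components and fix a radius $\rho$. For $j \ge
\rho$ let $x$ be the $j$-th ancestor of $y$. The ball of radius $\rho$ around
$y$ consists of descendants of $x$. Choose $u \in D$ with the type of $x$. The
above isomorphism maps this ball onto the ball of radius $\rho$ around a node
$uw$ with $|w| = j$. Since $j$ is arbitrarily large, the ball around $y$ occurs
infinitely often in $\cal N$. So the further components add only balls that
already occur infinitely often, and the second part of Theorem \ref {local}
applies.
\end {proof}

A {\em homomorphism} from $\cal N$ to a structure is a map that preserves the
functions, the constants, and the truth and falsity of the predicates in
$\Sigma$. Homomorphisms preserve $\Sigma$-queries.

\begin {proposition}
\label {hom}
Let $\Sigma$ be nonempty. Then $F$ implies every $\Sigma$-query true in $\cal N$
if and only if $\Th(H) \subseteq \Th(F)$.
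\end {proposition}

\begin {proof}
A structure can be expanded to a model of $H$ if and only if it receives a
homomorphism from $\cal N$. Indeed, given a homomorphism, interpret $p_s$ as the
image of the nodes of type $s$. Given a model of $H$, map the base points by
condition 1 and extend the map from $u$ to $ua$ by condition 2. This preserves
the functions, and condition 3 takes care of the rest. Hence every
$\Sigma$-query true in $\cal N$ belongs to $\Th(H)$, which proves the
implication from right to left.

For the converse let ${\cal M} \models F$, so that every $\Sigma$-query true in
$\cal N$ is true in $\cal M$. It is enough to find a homomorphism from $\cal N$
to an elementary extension of $\cal M$, for then $\cal M$ satisfies $\Th(H)$. By
compactness it is enough to meet the requirements on a homomorphism within each
finite nonempty set $A \subseteq D$ that contains the constants.

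For $u \in A$, write $u = t(b)$ with $b \in A$ and with the term $t(x)$,
containing $x$, as long as possible. By $CET$ this determines $t$ and $b$. Let
$t_u$ be $t(c)$ if $b$ is the value of a constant $c$, and otherwise $t(x_b)$,
where $x_b$ is a variable associated with $b$. If $u$ and $f_i(u)$ are both in
$A$, then $t_{f_i(u)}$ is $f_i(t_u)$. If $u$ is the value of $c$, then $t_u$ is
$c$. Form the query that contains, for each $u \in A$ and $p \in \Sigma$, the
literal $p(t_u)$ or $\lnot p(t_u)$ according to the truth of $p(u)$ in $\cal N$.
It is true in $\cal N$ and hence in $\cal M$. Mapping $u$ to the value of $t_u$
under a satisfying assignment in $\cal M$ meets the requirements within $A$.
\end {proof}

A query is {\em connected} if all its terms are built on the same variable or
all on the same constant. Every query is logically equivalent to a conjunction
of connected ones.

\begin {proposition}
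\label {connected}
Given $\Sigma$ and sentences $G_1$ and $G_2$, one can decide whether every
connected $\Sigma$-query consistent with $G_1$ is consistent with $G_2$.
\end {proposition}

\begin {proof}
Represent a query built on a variable $x$ by finite sets $U_p, V_p \subseteq
\{1, ..., n\}^*$ for $p \in \Sigma$, not all empty. The node $i_1 ... i_j$
belongs to $U_p$ if the query contains the literal $p(f_{i_j}(... f_{i_1}(x)
...))$, and to $V_p$ if it contains its negation. In any code this node is the
element $f_{i_j}(... f_{i_1}(\Lambda) ...)$. So by Proposition \ref {codes} the
query is consistent with $G_i$ if and only if
$$\exists \bar X (code(\bar X) \land G_i^* \land \bigwedge_{p \in \Sigma} (U_p
\subseteq X_p \land V_p \cap X_p = \emptyset)),$$
where $X_p$ is the set that codes $p$. For queries built on a constant, add the
condition that the constant is interpreted as $\Lambda$. In each of these
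finitely many cases the required implication, quantified over $\bar U$ and $\bar
V$, is a tree formula. So Theorem \ref {rabin} applies.
\end {proof}

\begin {theorem}
\label {settles}
Given a finite monadic language, a set $\Sigma$ of its predicate symbols and a
sentence $F$, one can decide
\begin {itemize}
\item whether $F$ settles all $\Sigma$-sentences;
\item whether $F$ settles all $\Sigma$-queries.
\end {itemize}
\end {theorem}

\begin {proof}
If $F$ is inconsistent, then both answers are positive. Otherwise compute $\cal
N$, $H$ and $H^+$. Since ${\cal N} \models F$, Proposition \ref {complete} shows
that $F$ settles all $\Sigma$-sentences if and only if $\Th(H^+) \subseteq
\Th(F)$. This is decidable by Theorem \ref {consequences}, applied in the
language extended by the symbols $p_s$.

For the second question we may assume that $\Sigma$ is nonempty. Then $F$
settles all $\Sigma$-queries if and only if
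\begin {itemize}
\item every $\Sigma$-query true in $\cal N$ is implied by $F$, and
\item every $\Sigma$-query consistent with $F$ is true in $\cal N$.
\end {itemize}
The first condition is decidable by Proposition \ref {hom} and Theorem \ref
{consequences}. The second needs to be checked only for connected queries, since
the connected parts of a consistent query are consistent. A $\Sigma$-query is
true in $\cal N$ if and only if it is consistent with $H^+$. So the second
condition is decidable by Proposition \ref {connected}.
\end {proof}

Call a program {\em decisive} if it implies or refutes every query.

\begin {corollary}
For programs in finite monadic languages one can decide
\begin {itemize}
\item whether $comp(P)$ is a complete theory;
\item whether $P$ is decisive;
\item whether $P_1$ and $P_2$ are query equivalent, provided that at least one
of them is decisive.
\end {itemize}
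\end {corollary}

\begin {proof}
The first two claims follow from Theorems \ref {hay} and \ref {settles}, with
$\Sigma$ containing all predicate symbols. For the third we may assume that
there is a predicate symbol. A program with an inconsistent completion both
implies and refutes every query, so it is equivalent exactly to the other such
programs. Now let both completions be consistent. If only one program is
decisive, then they are not equivalent. If both are, then each implies the
queries all of whose connected parts are consistent with its completion, and
refutes the rest. So Proposition \ref {connected} decides their equivalence.
\end {proof}

\section {Conclusion}

Theorem \ref {main} shows that no restriction of a finite monadic language,
short of removing all functional or all predicate symbols, makes query
equivalence decidable. Restrictions on the programs may still do so, and
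decisiveness is one that works. The programs of Section 4 use recursion through
negation, and we do not know what happens for stratified programs. The reduction
also relies on queries that follow from the two-valued completion although none
of their ground instances does. It therefore says nothing about equivalence with
respect to answer substitutions or to the three-valued completion.

The procedures of Sections 5 and 6 hide predicate symbols only. They pass
through logics of non-elementary complexity, and we have not determined the
complexity of the problems themselves.

\begin {thebibliography} {}

\bibitem [Berger 1966] {berger}
{\sc Berger, R.} 1966. The undecidability of the domino problem. {\em Memoirs of
the American Mathematical Society\/} 66.

\bibitem [Botoeva et al. 2019] {botoeva}
{\sc Botoeva, E., Lutz, C., Ryzhikov, V., Wolter, F., and Zakharyaschev, M.}
2019. Query inseparability for $\mathcal {ALC}$ ontologies. {\em Artificial
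Intelligence\/} 272, 1--51.

\bibitem [Clark 1978] {clark}
{\sc Clark, K. L.} 1978. Negation as failure. In {\em Logic and Data Bases}.
Plenum Press, 293--322.

\bibitem [Downey 1972] {downey}
{\sc Downey, P. J.} 1972. Undecidability of Presburger arithmetic with a single
monadic predicate letter. Technical report, Harvard University.

\bibitem [Hanf 1965] {hanf}
{\sc Hanf, W.} 1965. Model-theoretic methods in the study of elementary logic.
In {\em The Theory of Models}. North-Holland, 132--145.

\bibitem [Haykazyan 2015] {haykazyan}
{\sc Haykazyan, L.} 2015. Decidability of the Clark's completion semantics for
monadic programs and queries. {\em Theory and Practice of Logic Programming\/}
15. arXiv:1410.6505.

\bibitem [Horbach et al. 2017] {horbach}
{\sc Horbach, M., Voigt, M., and Weidenbach, C.} 2017. The universal fragment of
Presburger arithmetic with unary uninterpreted predicates is undecidable.
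arXiv:1703.01212.

\bibitem [Jung et al. 2017] {jung}
{\sc Jung, J. C., Lutz, C., Martel, M., Schneider, T., and Wolter, F.} 2017.
Conservative extensions in guarded and two-variable fragments. In {\em ICALP
2017}. arXiv:1705.10115.

\bibitem [Lutz et al. 2007] {lutz}
{\sc Lutz, C., Walther, D., and Wolter, F.} 2007. Conservative extensions in
expressive description logics. In {\em IJCAI 2007}, 453--458.

\bibitem [Maher 1988] {maher}
{\sc Maher, M. J.} 1988. Equivalences of logic programs. In {\em Foundations of
Deductive Databases and Logic Programming}. Morgan Kaufmann, 627--658.

\bibitem [Matos 1997] {matos}
{\sc Matos, A. B.} 1997. Monadic logic programs and functional complexity. {\em
Theoretical Computer Science\/} 176, 175--204.

\bibitem [Matsushita and Runciman 2001] {matsushita}
{\sc Matsushita, T. and Runciman, C.} 2001. The accepting power of unary string
logic programs. {\em Theoretical Computer Science\/} 266, 59--79.

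\bibitem [Rabin 1969] {rabin}
{\sc Rabin, M. O.} 1969. Decidability of second-order theories and automata on
infinite trees. {\em Transactions of the American Mathematical Society\/} 141,
1--35.

\bibitem [Rabin 1972] {rabin2}
{\sc Rabin, M. O.} 1972. {\em Automata on Infinite Objects and Church's
Problem}. American Mathematical Society.

\bibitem [Schwentick and Barthelmann 1999] {schwentick}
{\sc Schwentick, T. and Barthelmann, K.} 1999. Local normal forms for
first-order logic with applications to games and automata. {\em Discrete
Mathematics and Theoretical Computer Science\/} 3, 109--124.

\bibitem [Vanden Boom 2011] {vandenboom}
{\sc Vanden Boom, M.} 2011. Weak cost monadic logic over infinite trees. In {\em
MFCS 2011}. Lecture Notes in Computer Science, vol. 6907. Springer, 580--591.

\end {thebibliography}

\end {document}
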